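\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{Sharp disentanglement guarantees for\\ approximate action-induced representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action-induced representations (AIRs) describe a physical system through the experiments that can be run on it. Mu\~noz-Gil et al.\ proved that the neurons shared by several experiments encode exactly the shared degrees of freedom, provided that the model makes no error, its decoders are invertible, and the true and learned latent spaces are open and convex.
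We extend this theorem to all continuous models that have uniform error $\eps$ and use as few neurons as possible for every group of experiments. No invertibility, openness or Lipschitz bound is required of the model. For factors ranging over $\R^d$, the degrees of freedom shared by $m$ experiments vary by at most $2m\eps$ on any connected set of codes with fixed shared neurons. The optimal constant, for every pattern of experiments, is given by a set cover number. A version for general domains contains the original theorem as the case $\eps=0$.
We also determine exactly which patterns allow the convexity of the learned space to be dropped at $\eps=0$, and show that this global conclusion can fail at every $\eps>0$.
\end{abstract}

A learned representation is useful to a physicist when its neurons can be matched with the degrees of freedom of the system. Unlabeled observations do not determine such a matching \citep{hyvarinen,locatello}. Experiments supply additional structure, because each of them typically responds to only some of the degrees of freedom.

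\citet{air} formalized this idea through \emph{action-induced representations} (AIRs), in which every experiment, or action, reads a subset of the latent neurons. Their main theorem compares two \emph{minimal} AIRs (minAIRs) with convex latent spaces. For any group of actions, the neurons common to the group in one representation determine those in the other, and vice versa. Related results identify the content shared by smooth views \citep{kugelgen,yao} and set-theoretic combinations of latent supports \citep{zheng}. Sparse use of features across tasks is another source of identifiability \citep{synergies,fumero,park}.

The theorem of \citet{air} asks a lot of the learned model. Its predictions must be exact, its decoders must be homeomorphisms, and the image of its encoder must be open and convex. None of this can be expected after training. Approximate identifiability has been established in other settings through metric control, such as near-isometry or Lipschitz bounds \citep{buchholz,nelson,li}. AIRs offer no such control, since each neuron can be reparameterized by an arbitrary increasing homeomorphism.

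In this work, we show that metric control of the model is unnecessary. Continuity, a uniform error bound and a count of neurons give a disentanglement bound that is linear in the error, with a constant that does not depend on the model. We compute the optimal constant. We then examine the convexity of the learned space. Connected slices are a known sufficient condition for passing from local to global disentanglement \citep{brady,matthes}, and \citet{additive} give examples in which this passage fails. For minAIRs we obtain necessary and sufficient conditions, stated purely in terms of which action reads which factor.

Section~\ref{sec:theory} introduces approximate AIRs and presents the main theorem and its optimality. Section~\ref{sec:nonconvex} treats learned spaces of arbitrary shape. The proofs are given in the appendices.

\section{Theory of approximate action-induced representations}\label{sec:theory}

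Let $X$ be a space of observations and $P$ a finite set of allowed action combinations, which we simply call \emph{actions}. Each $A\in P$ has an outcome $y_A:X\to Y_A$. We write $[d]=\{1,\dots,d\}$ and use the maximum norm throughout. For $U\subseteq[d]$, the projections of a point $c$ and of a set $C$ to the coordinates in $U$ are $c_U$ and $C_U$. A vector of $\R^U$ is padded with zeros when it is added to a vector of $\R^d$. A \emph{box} is a product of open intervals, possibly unbounded.

\begin{definition}[\citealp{air}]\label{def:minair}
A \emph{minAIR} consists of a nonempty open set $C\subseteq\R^d$, a continuous surjection $\psi:X\to C$, index sets $(I_A)_{A\in P}$ with union $[d]$, and homeomorphisms $\phi_A:C_{I_A}\to Y_A$ such that $y_A(x)=\phi_A(\psi(x)_{I_A})$ for all $x$ and $A$.
\end{definition}

We fix one minAIR and regard its coordinates as the true factors of variation. We say that $A$ \emph{reads} the indices in $I_A$. The \emph{overlap} of a nonempty set $\cA\subseteq P$ is
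\[
O=I_\cA=\bigcap_{A\in\cA}I_A .
\]
We only consider nonempty overlaps, since there is otherwise nothing to identify. The \emph{slices} of a set $B\subseteq\R^d$ are the nonempty sets $\{b\in B:b_O=p\}$.

\begin{example}\label{ex:run}
Let $c_1$ be the charge of a particle, and let $c_2$ and $c_3$ be the logarithms of its mass and drag coefficient, so that $C=\R^3$. One experiment reveals charge and mass, and another reveals mass and drag. Then $I_1=\{1,2\}$, $I_2=\{2,3\}$ and $O=\{2\}$. We would like a neuron that a trained model uses for both experiments to represent the mass.
\end{example}

The learned model is subject to much weaker requirements than the true one.

\begin{definition}\label{def:eps}
Let $\eps\ge0$. An \emph{$\eps$-AIR} consists of a continuous map $f:C\to\R^{d_Z}$ with image $Z$, index sets $(J_A)_{A\in P}$ with union $[d_Z]$, and continuous maps $\theta_A:Z_{J_A}\to\R^{I_A}$ such that
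\begin{equation}\label{eq:error}
\|\theta_A(f(c)_{J_A})-c_{I_A}\|\le\eps\qquad\text{for all }c\in C,\ A\in P.
\end{equation}
Its \emph{load} is the mean number of neurons read by a group of actions,
\begin{equation}\label{eq:load}
L(J)=2^{-|P|}\sum_{\cB\subseteq P}\Big|\bigcup_{A\in\cB}J_A\Big|
=\sum_{k=1}^{d_Z}\Big(1-2^{-|\{A\,:\,k\in J_A\}|}\Big).
\end{equation}
It is \emph{minimal} if no $\eps$-AIR has smaller load.
\end{definition}

The learned encoder is $f\circ\psi$. Every continuous encoder has this form when the factors are coordinates on $X$. So does the encoder of every minAIR, for any $X$ (Corollary~\ref{cor:exact}).

Condition~\eqref{eq:error} expresses the prediction error in units of the true factors. Suppose that $Y_A$ lies in a Euclidean space, that the true map $\phi_A^{-1}$ is $\lambda$-Lipschitz, and that a continuous learned decoder predicts $y_A$ with uniform error $\eta$. Extend $\phi_A^{-1}$ to the ambient space, one coordinate at a time and with the same Lipschitz constant \citep{mcshane}. Composing the decoder with this extension gives \eqref{eq:error} with $\eps=\lambda\eta$.

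The load depends only on the learned index sets. Like the regularizers of \citet{fumero}, it rewards both sparsity and sharing. Appendix~\ref{app:load} explains why a simpler count is not enough.

Our last definition keeps us away from the boundary of the true space.

\begin{definition}\label{def:patch}
A nonempty convex set $K\subseteq C$ is an \emph{$(n,r)$-patch} if, whenever a segment in $K$ (possibly a single point) is cut into $n$ equal pieces, the closed axis-parallel bounding box of each piece has distance greater than $r$ from $\R^d\setminus C$.
\end{definition}

If $C=\R^d$, then $C$ itself is a $(1,r)$-patch for every $r$. If $C$ is a box, the points at distance greater than $r$ from its complement form a $(1,r)$-patch, provided there are any. For general $C$, a compact convex subset with diameter $D$ and distance at least $2r>0$ from the complement is an $(n,r)$-patch for every $n>D/r$.

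\paragraph{Operational disentanglement under prediction error}
Our main result controls the shared neurons in both directions.

\begin{theorem}\label{thm:main}
Let $\cA$ be a set of $m$ actions with overlap $O$, let $\eps\ge0$, and let $K$ be an $(n,9mn\eps)$-patch of $C$. An $\eps$-AIR is minimal if and only if its neurons can be numbered so that $J_A=I_A$ for all $A\in P$. With this numbering, every minimal $\eps$-AIR has the following properties for all $c,c'\in K$.
\begin{enumerate}
\item \emph{Invariance.} If $c_O=c'_O$, then $f(c)_O=f(c'+e)_O$ for some $e\in\R^O$ with $\|e\|\le2mn\eps$.
\item \emph{Recovery.} If $f(c)$ and $f(c')$ lie in the same connected component of a slice of $f(K)$, then $\|c_O-c'_O\|\le2mn\eps$.
\end{enumerate}
\end{theorem}

The first property says that any change of the unshared factors affects the shared neurons only as a small change of the shared factors would. The second implies that, on every convex subset of $f(K)$, the shared factors can be read off the shared neurons with error at most $mn\eps$: one takes the midpoint of the possible values of each factor. If $C=\R^d$ and $Z$ is convex, this holds on all of $Z$ with $n=1$.

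The proof is in Appendix~\ref{app:main}. The argument of \citet{air} crosses a slice of $Z$ through a chain of small boxes, changing one neuron at a time. For $\eps>0$ each change may cost $2\eps$, and the number of boxes depends on the learned shape of $Z$. We instead use the Brouwer degree to construct intermediate codes whose number depends only on $m$ and $n$.

At $\eps=0$ the local statements fit together on any domain.

\begin{corollary}\label{cor:exact}
Let $C$ be any minAIR and $O$ any overlap.
\begin{enumerate}
\item Every minAIR of the same data is a minimal $0$-AIR.
\item For every minimal $0$-AIR, $Z$ is open and $f:C\to Z$ is a homeomorphism that maps the connected components of the slices of $C$ onto those of $Z$.
\item If $C$ is convex, every minimal $0$-AIR is a minAIR, and $f(c)_O=h_O(c_O)$ for a surjective local homeomorphism $h_O:C_O\to Z_O$. This map is bijective if and only if all slices of $Z$ are connected.
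\end{enumerate}
\end{corollary}

Convex sets have connected slices, so Theorem~1 of \citet{air} is a special case. Their map $g_\cA$ is $h_O^{-1}$. Moreover, for convex $C$, the openness of $Z$ and the invertibility of the learned decoders are now consequences of minimizing the load.

\paragraph{How large can the error be?}
The error does grow with the number of actions needed to isolate an overlap. For $i\in O$, define
\[
m_i=\min\{|\cA'|:\ \emptyset\ne\cA'\subseteq P,\ i\in I_{\cA'}\subseteq O\}.
\]
When $O\ne[d]$, this is the least number of sets $[d]\setminus I_A$ with $i\in I_A$ that cover $[d]\setminus O$.

\begin{theorem}\label{thm:sharp}
Let $C=\R^d$ with arbitrary index sets, let $O\neq[d]$ be an overlap, and let $i\in O$ and $\eps>0$. For every minimal $\eps$-AIR with convex $Z$, some function of $z_O$ approximates $c_i$ with uniform error at most $m_i\eps$. There is a minimal $\eps$-AIR, with $f$ a homeomorphism onto $Z=\R^d$, for which no function of $z_O$ has smaller uniform error.
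\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It also shows that the constant $2m$ is attained in both parts of Theorem~\ref{thm:main} for $n=1$, and that linear growth in $n$ is unavoidable.

\begin{example}
In Example~\ref{ex:run} we have $m_2=2$. In every minimal $\eps$-AIR with convex latent space, the shared neuron therefore determines the log-mass to within $2\eps$. No smaller bound holds for all such models.
\end{example}

\section{Disentanglement without a convex latent space}\label{sec:nonconvex}

An experimenter may know that the true factors fill a convex set, but has little control over the shape of $Z$. We now ask when the choice of actions alone makes $h_O$ bijective. The possible failure is that $h_O$ wraps $C_O$ over itself, while the unshared neurons record which sheet a state lies on.

Write $k\preceq i$, and say that $k$ is \emph{below} $i$, if every action that reads $k$ also reads $i$. Two distinct indices are \emph{twins} if each is below the other. An index is \emph{maximal} in a set if no member of the set is strictly above it. The \emph{components} of a set of indices are those of the graph on that set which joins comparable indices.

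\begin{definition}\label{def:fold}
A \emph{fold} of $O$ is a nonempty set $F\subseteq[d]$ such that:
\begin{enumerate}
\item every index below a member of $F$ belongs to $F$;
\item every maximal member of $F$ lies in $O$ and has a twin;
\item for each $A\in P$, every component of $F\cap I_A$ contains an index outside $O$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:criteria}
Fix the index sets $(I_A)_{A\in P}$ and an overlap $O$.
\begin{enumerate}
\item The map $h_O$ is bijective for every convex minAIR $C$ with these index sets, and every minAIR $Z$ of the same data, if and only if each $i\in O$ that has a twin satisfies $i\in I_A\subseteq O$ for some $A\in P$.
\item Suppose that $C$ is a box. Then $h_O$ is bijective for every minAIR $Z$ of the same data if and only if $O$ has no fold.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:criteria}. In particular, if $O$ contains no twins, the theorem of \citet{air} needs only one of its two convexity assumptions.

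\begin{example}\label{ex:patterns}
Suppose that $P$ consists of two actions, neither index set contains the other, and $C$ is a box. If they share one factor, as in Example~\ref{ex:run}, every minAIR recovers it. If they share two or more, then $[d]$ is a fold and some minAIR fails to recover them.

Next take three disjoint pairs of factors and three actions, each omitting a different pair. Every pair is an overlap without a fold. All pairs are therefore recovered when $C$ is a box, although by part~1 recovery fails for some other convex $C$.
\end{example}

\paragraph{Instability at positive error}
In Example~\ref{ex:run}, every exact minimal model recovers the mass, whatever the shape of its latent space. One might expect accurate models to recover it approximately. This is false, so the connectedness condition in Theorem~\ref{thm:main} cannot be removed even here.

\begin{theorem}\label{thm:unstable}
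Consider Example~\ref{ex:run}. For all $\eps>0$ and $R>3\eps$ there is a minimal $\eps$-AIR, with $f$ a real-analytic diffeomorphism onto an open set, that has the following property. For all $c_1,c_3$, the shared neuron $c_2\mapsto f(c)_2$ takes every value in $[-\frac12,\frac12]$ on every closed subinterval of $[-R,R]$ of length $3\eps$. In particular, every function of $z_2$ has uniform error at least $R-3\eps$ as an estimate of $c_2$.
\end{theorem}

The explicit construction is in Appendix~\ref{app:unstable}.

\section*{Conclusion}

We have shown that action-induced disentanglement tolerates prediction error, with a sharp constant and with no regularity of the model beyond continuity. The structural axioms on the learned representation can be replaced by the minimization of one count of neurons. For convex true spaces and zero error, the remaining obstruction to global recovery is a disconnected slice, and we have characterized the action patterns that exclude it.

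Our guarantees concern uniform error and, for $\eps>0$, states away from the boundary of $C$. They do not cover mean squared error, and we make no claim that a particular training procedure finds a minimal $\eps$-AIR. A counterpart of Theorem~\ref{thm:criteria} for positive error remains open. By Theorem~\ref{thm:unstable}, its criteria would have to be different.

\appendix

\section{Motivation of the minimality condition}\label{app:load}

One could try to require only that $d_Z=d$ and $|J_A|=|I_A|$ for each action. For positive error this does not identify the index sets.

\begin{example}
Let $C=\R^2$, $I_1=I_2=\{1\}$ and $I_3=\{1,2\}$. For $\eps>0$, take $f(c)=(c_1,\,c_1+\eps\tanh c_2)$ with $J_1=\{1\}$, $J_2=\{2\}$ and $J_3=\{1,2\}$. This is an $\eps$-AIR with an open convex latent space and with all of the above counts correct. Yet actions $1$ and $2$ share no neuron. The load detects the problem, since $L(J)=\frac32>\frac{11}8=L(I)$.
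\end{example}

The next lemma shows that the load always suffices. It uses the Borsuk--Ulam theorem: a continuous map from $\{e\in\R^k:\|e\|=s\}$ to $\R^l$, with $l<k$, takes equal values at some pair $\pm e$. \citet{kvalheim} use this theorem in the same way to bound the latent dimension of an autoencoder.

\begin{lemma}\label{lem:load}
Suppose that $C$ contains a closed cube of radius $s>\eps$. Then every $\eps$-AIR has $L(J)\ge L(I)$. Equality holds if and only if a renumbering of the neurons gives $J_A=I_A$ for all $A$.
\end{lemma}

\begin{proof}
Let $b$ be the center of the cube. For $\cB\subseteq P$, put $U=\bigcup_{A\in\cB}I_A$ and $U'=\bigcup_{A\in\cB}J_A$. If $|U'|<|U|$, there is an $e\in\R^U$ with $\|e\|=s$ and $f(b+e)_{U'}=f(b-e)_{U'}$. Applying \eqref{eq:error} to the actions in $\cB$ gives $2s\le2\eps$, a contradiction. Hence $|U'|\ge|U|$ for every $\cB$, and $L(J)\ge L(I)$.

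If the loads are equal, then $|U'|=|U|$ for every $\cB$. In particular $d_Z=d$. Call the set of actions that read an index its \emph{signature}. The number $d-|U|$ counts the factors whose signature is contained in $P\setminus\cB$, and $d-|U'|$ counts the corresponding neurons. By M\"obius inversion, each signature occurs equally often among factors and neurons. This gives the renumbering. The converse is immediate.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A point of $K$ is the center of a cube as in Lemma~\ref{lem:load}, and the identity map is an $\eps$-AIR of load $L(I)$. The lemma therefore gives the characterization of minimality. From now on we fix an $\eps$-AIR with $J_A=I_A$ for all $A$.

For each coordinate, choose an action that reads it and take the corresponding entry of $\theta_A$. This defines a continuous map $\theta:Z\to\R^d$ with
\begin{equation}\label{eq:theta}
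\|\theta f(c)-c\|\le\eps\qquad(c\in C).
\end{equation}

For $a,a'\in\R^d$, cut the segment between them into $n$ equal pieces. Let $\rho_n(a,a')\in[0,\infty]$ be the distance from the union of their bounding boxes to $\R^d\setminus C$. This function is symmetric. If each endpoint moves by at most $\delta$, then so does each subdivision point and each face of each bounding box. Therefore
\begin{equation}\label{eq:rho}
\rho_n(b,b')\ge\rho_n(a,a')-\delta\qquad\text{if }\|b-a\|,\|b'-a'\|\le\delta .
\end{equation}

For a set $\cA$ of $m$ actions with overlap $O$, and for $n\ge1$, put $N=mn$ and
\[
E(\cA,n)=\{(z,z')\in Z\times Z:\ z_O=z'_O,\ \rho_n(\theta z,\theta z')>6N\eps\}.
\]
By Lemma~\ref{lem:open} below, both members of such a pair are interior points of $Z$. Thus $E(\cA,n)$ is open in the linear space $\{(z,z'):z_O=z'_O\}$, and its components are open and path connected. Let $\Delta(\cA,n)$ be the union of the components that contain a pair of the form $(z,z)$. This set is open and closed in $E(\cA,n)$, and it is invariant under exchanging $z$ and $z'$.

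Both parts of Theorem~\ref{thm:main} will follow from the next statement. Its proof uses the continuation principle of Lemma~\ref{lem:cont}, which is also proved below.

\begin{theorem}[Approximate disentanglement, detailed version]\label{thm:pairs}
For all $\cA$ and $n$, and all $c,c'\in C$,
\[
(f(c),f(c'))\in\Delta(\cA,n)\quad\Longrightarrow\quad\|c_O-c'_O\|\le2N\eps .
\]
\end{theorem}

\begin{proof}
We use induction on $N$. For $N=1$ the overlap is a single set $I_A$, and the claim follows from \eqref{eq:error}. For $N\ge2$ we split the problem in two and find a state that links the two halves.

\emph{Step 1: splitting.} Define $(\cA_1,n_1)$, $(\cA_2,n_2)$ and a waypoint $q(a,a')$ as follows.
\begin{itemize}
\item If $n\ge2$, let $\cA_1=\cA_2=\cA$, $n_1=\lceil n/2\rceil$, $n_2=\lfloor n/2\rfloor$ and $q=a+\frac{n_1}{n}(a'-a)$.
\item If $n=1$, partition $\cA$ into sets $\cA_1,\cA_2$ of sizes $\lceil m/2\rceil,\lfloor m/2\rfloor$, and let $n_1=n_2=1$. Let $q$ agree with $a$ on $I_{\cA_1}$ and with $a'$ elsewhere.
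\end{itemize}
Write $U=I_{\cA_1}$, $V=I_{\cA_2}$ and $W=U\cup V$, so that $U\cap V=O$. Write $N_j=|\cA_j|n_j$, $E_j=E(\cA_j,n_j)$ and $\Delta_j=\Delta(\cA_j,n_j)$. We have $N_1+N_2=N$ and $1\le N_2\le N_1\le2N_2$, and hence
\begin{equation}\label{eq:margin}
6N-(2N_1+2)\ge6N_1\ge6N_2 .
\end{equation}
In both cases $q$ is continuous, $q(a,a)=a$, and the following hold.
\begin{itemize}
\item[(Q1)] Both $\rho_{n_1}(a,q)$ and $\rho_{n_2}(q,a')$ are at least $\rho_n(a,a')$.
\item[(Q2)] If a point $\xi$ is within $\delta$ of $a$ on $U$, of $a'$ on $V$, and of $q$ outside $W$, then $\|\xi-q\|\le\delta$.
\end{itemize}
For (Q1), the new bounding boxes are contained in the old ones. For (Q2), in the first case $U=V$ and $q$ is a convex combination of $a$ and $a'$. In the second case $q$ agrees with $a$ on $U$ and with $a'$ on $V\setminus U$.

\emph{Step 2: a homotopy.} Choose a path $(\zeta_t,\zeta'_t)_{t\in[0,1]}$ in $E(\cA,n)$ from a pair $(f(b),f(b))$ to $(f(c),f(c'))$. Put $q_t=q(\theta\zeta_t,\theta\zeta'_t)$. Then $\|b-q_0\|\le\eps$ by \eqref{eq:theta}. For $(t,e)\in[-1,1]\times\R^W$, define
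\[
(\xi,z,z')=
\begin{cases}
\big(b+e,\ f(b+te),\ f(b+te)\big),& t\le0,\\[2pt]
\big(b+q_t-q_0+e,\ \zeta_t,\ \zeta'_t\big),& t\ge0 .
\end{cases}
\]
The two formulas agree at $t=0$. They define continuous maps on the relatively open set $\Lambda$ where $\xi\in C$ and $b+\min(t,0)e\in C$. Define $H:\Lambda\to\R^W$ by
\[
H(t,e)=f(\xi)_W-(z_U,z'_{V\setminus U}).
\]
Since $z$ and $z'$ agree on $U\cap V$, we have $H=0$ exactly when $f(\xi)_U=z_U$ and $f(\xi)_V=z'_V$. Let
\[
S=\{(t,e)\in\Lambda:\ (z,f(\xi))\in\Delta_1,\ (f(\xi),z')\in\Delta_2\}.
\]
Each $\Delta_j$ is open in its linear space, so $S$ is a relatively open subset of $H^{-1}(0)$.

At $t=-1$, the section of $\Lambda$ is symmetric under $e\mapsto-e$, and $H(-1,e)=f(b+e)_W-f(b-e)_W$ is odd. The section of $S$ is symmetric because $\Delta_1$ and $\Delta_2$ are. It contains $0$, since $q_0$ has distance greater than $6N\eps$ from $\R^d\setminus C$ and so $(f(b),f(b))\in\Delta_1\cap\Delta_2$.

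\emph{Step 3: $S$ is compact.} Consider the compact subset of $[-1,1]\times\R^W$ given by
\[
T=\{t\le0,\ \|e\|\le2N_1\eps\}\ \cup\ \{t\ge0,\ \|\xi-q_t\|\le(2N_1+1)\eps\}.
\]
We first check that $S\subseteq T$. Let $(t,e)\in S$. If $t\le0$, apply the induction hypothesis to $b+te$ and $b+e$, once on $U$ and once on $V$. This gives $(1-t)\|e\|\le2N_1\eps$, where $1-t\ge1$. If $t\ge0$, apply the induction hypothesis to $\xi$ and to preimages of $\zeta_t$ and $\zeta'_t$ under $f$. By \eqref{eq:theta}, $\xi$ is within $(2N_1+1)\eps$ of $\theta\zeta_t$ on $U$ and of $\theta\zeta'_t$ on $V$. Outside $W$, the vector $\xi-q_t$ agrees with $b-q_0$, whose norm is at most $\eps$. Now (Q2) gives $(t,e)\in T$.

Next let $(t,e)$ be any point of $T$. If $t\le0$, both $\xi$ and $b+te$ are within $(2N_1+1)\eps$ of $q_0$. If $t\ge0$, then $\xi$ is within that distance of $q_t$. By (Q1), every $q_t$ has distance greater than $6N\eps$ from $\R^d\setminus C$. Hence $T\subseteq\Lambda$.

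Applying $\theta f$ moves each of these points by at most $\eps$. For $t\le0$, the points $\theta z$, $\theta z'$ and $\theta f(\xi)$ are therefore all within $(2N_1+2)\eps$ of $q_0$. For $t\ge0$, the point $\theta f(\xi)$ is within that distance of $q_t=q(\theta z,\theta z')$. In both cases (Q1), \eqref{eq:rho} and \eqref{eq:margin} give
\[
\rho_{n_1}(\theta z,\theta f(\xi))>6N_1\eps,\qquad
\rho_{n_2}(\theta f(\xi),\theta z')>6N_2\eps .
\]
Thus $(z,f(\xi))\in E_1$ and $(f(\xi),z')\in E_2$ at every point of the compact set $T\cap H^{-1}(0)$. Each $\Delta_j$ is closed in $E_j$, so $S$ is a closed subset of this compact set.

\emph{Step 4: the linking state.} By Lemma~\ref{lem:cont}, $S$ contains a point with $t=1$. That is, there is a $\xi\in C$ with $(f(c),f(\xi))\in\Delta_1$ and $(f(\xi),f(c'))\in\Delta_2$. The induction hypothesis yields
\[
\|c_O-c'_O\|\le\|c_U-\xi_U\|+\|\xi_V-c'_V\|\le2N_1\eps+2N_2\eps=2N\eps .\qedhere
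\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the definition of a patch, $\rho_n>9N\eps$ on $K\times K$.

\emph{Recovery.} Let $\Gamma$ be a connected subset of a slice of $f(K)$ that contains $f(c)$ and $f(c')$. By \eqref{eq:theta} and \eqref{eq:rho}, the connected set $\{f(c)\}\times\Gamma$ lies in $E(\cA,n)$. It contains $(f(c),f(c))$, so it lies in $\Delta(\cA,n)$. Theorem~\ref{thm:pairs} gives the claim.

\emph{Invariance.} For $(t,e)\in[-1,1]\times\R^O$, put
\[
(\eta,\xi)=
\begin{cases}
(c+te,\ c+e),&t\le0,\\
(c,\ c+t(c'-c)+e),&t\ge0 .
\end{cases}
\]
Let $\Lambda$ be the set where $\eta,\xi\in C$, and let $H=f(\xi)_O-f(\eta)_O$. Let $S$ be the set where $(f(\eta),f(\xi))\in\Delta(\cA,n)$. As in Step~2, $S$ is relatively open in $H^{-1}(0)$, the map $H(-1,\cdot)$ is odd, and the sections of $\Lambda$ and $S$ at $t=-1$ are symmetric and contain $0$.

Since $c_O=c'_O$, Theorem~\ref{thm:pairs} shows that $S$ lies in the compact set $T=[-1,1]\times\{\|e\|\le2N\eps\}$. On $T$, both $\eta$ and $\xi$ are within $2N\eps$ of points of the convex set $K$. Hence $T\subseteq\Lambda$, and on $T$ we have
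\[
\rho_n(\theta f(\eta),\theta f(\xi))>9N\eps-(2N+1)\eps\ge6N\eps .
\]
So $(f(\eta),f(\xi))\in E(\cA,n)$ on $T\cap H^{-1}(0)$, and $S$ is closed in this compact set. Lemma~\ref{lem:cont} provides a point $(1,e)\in S$, and this $e$ has the required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(1) Let $(Z,\psi',(J_A,\phi'_A)_A)$ be another minAIR. If $c=\psi(x)$, then $\psi'(x)_{J_A}=(\phi'_A)^{-1}\phi_A(c_{I_A})$ for every $A$. The sets $J_A$ cover all neurons and $\psi$ is surjective, so $\psi'=f\circ\psi$ for a continuous surjection $f:C\to Z$. With $\theta_A=\phi_A^{-1}\phi'_A$, this is a $0$-AIR. The roles of the two minAIRs can be exchanged, so Lemma~\ref{lem:load} gives both $L(J)\ge L(I)$ and $L(I)\ge L(J)$. Hence the $0$-AIR is minimal.

(2) By \eqref{eq:theta}, $\theta$ is a continuous inverse of $f$. By Lemma~\ref{lem:open}, $Z$ is open. Every open cube $K\subseteq C$ is a $(1,0)$-patch. Invariance shows that $f(c)_O$ is locally constant on each slice of $C$. Recovery, applied to small cubes inside the open set $f(K)$, shows that $\theta(z)_O$ is locally constant on each slice of $Z$. Thus both $f$ and its inverse send connected subsets of slices to connected subsets of slices. This proves the claim.

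(3) The slices of $C$ are now connected, so $h_O$ is well defined by (2). It is surjective, continuous and open, because $f$ is a homeomorphism and coordinate projections of open sets are continuous and open. By (2), the points of $h_O^{-1}(p)$ correspond bijectively to the components of the slice of $Z$ over $p$. This gives the criterion for bijectivity.

For local injectivity, fix $c\in C$ and an open cube $Q\subseteq Z$ around $f(c)$. For small $e,e'\in\R^O$, both $f(c+e)$ and $f(c+e')$ lie in $Q$. If they agree on $O$, they are joined by a segment in a slice of $Z$, and so $e=e'$. Hence $h_O$ is a local homeomorphism.

Finally, for a single action $A$, the map $h_{I_A}$ has the continuous inverse $\theta_A$. The encoder $f\circ\psi$ and the decoders $\phi_A\circ\theta_A$ therefore make $Z$ a minAIR.
\end{proof}

\subsection{Two consequences of Borsuk's theorem}

The Brouwer degree $\deg(G,\Omega,p)$ is an integer defined for a bounded open set $\Omega\subseteq\R^k$, a continuous map $G:\overline\Omega\to\R^k$ and a point $p\notin G(\partial\Omega)$. We use the following classical properties \citep{lloyd,deimling}. A subscript $t$ denotes the section of a set at time $t$.
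\begin{itemize}
\item[(D1)] The degree is locally constant in $p$ and vanishes if $p\notin G(\Omega)$. It is unchanged when $\Omega$ is replaced by an open subset containing $G^{-1}(p)$.
\item[(D2)] Let $\Omega$ be bounded and relatively open in $[t_0,t_1]\times\R^k$, and let $H:\overline\Omega\to\R^k$ be continuous with no zero in $\overline\Omega\setminus\Omega$. Then $\deg(H(t,\cdot),\Omega_t,0)$ is independent of $t$.
\item[(D3)] (Borsuk's theorem.) If $0\in\Omega=-\Omega$ and $G$ is odd with $0\notin G(\partial\Omega)$, then $\deg(G,\Omega,0)$ is odd.
\end{itemize}
The next two lemmas are standard consequences, and we include their proofs for completeness. The second is a local form of a theorem of \citet{borsuk} on maps with small fibers. Its homotopy, which we also used above for $t\le0$, comes from the usual degree-theoretic proof of invariance of domain.

\begin{lemma}\label{lem:cont}
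Let $\Lambda$ be relatively open in $[-1,1]\times\R^k$, let $H:\Lambda\to\R^k$ be continuous, and let $S$ be a compact, relatively open subset of $H^{-1}(0)$. Suppose that $\Lambda_{-1}$ and $S_{-1}$ are symmetric about $0$, that $0\in S_{-1}$, and that $H(-1,\cdot)$ is odd. Then $S_1\ne\emptyset$.
\end{lemma}

\begin{proof}
A sufficiently small bounded, relatively open neighborhood $\Omega$ of $S$ satisfies $\overline\Omega\subseteq\Lambda$ and $\overline\Omega\cap H^{-1}(0)=S$. By (D1), the degree at $t=-1$ can be computed on $\Omega_{-1}\cap(-\Omega_{-1})$, where it is odd by (D3). By (D2) it is also odd at $t=1$. By (D1), $S_1$ is nonempty.
\end{proof}

\begin{lemma}\label{lem:open}
If $z\in Z$ and $\theta z$ has distance greater than $3\eps$ from $\R^d\setminus C$, then $z$ is an interior point of $Z$.
\end{lemma}

\begin{proof}
Write $z=f(b)$. By \eqref{eq:theta}, $C$ contains a closed cube of some radius $s>2\eps$ around $b$. Also by \eqref{eq:theta}, two states with the same code are within $2\eps$ of each other. Hence $f(b+e)-f(b+te)$ has no zero with $\|e\|=s$ and $t\in[-1,0]$. It is odd in $e$ at $t=-1$. By (D2) and (D3), the map $e\mapsto f(b+e)-z$ has odd degree at $0$ on $\{\|e\|<s\}$. By (D1), its image contains a neighborhood of $0$.
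\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
For the upper bound, choose $\cA'$ attaining $m_i$. If $f(c)_O=f(c')_O$, the two codes agree on $I_{\cA'}$, and the segment between them lies in $Z$. Theorem~\ref{thm:main}, applied to $\cA'$ with $K=\R^d$ and $n=1$, gives $|c_i-c'_i|\le2m_i\eps$. Assign to each $z_O$ the midpoint of the infimum and supremum of the compatible values of $c_i$. This function has error at most $m_i\eps$.

For the lower bound, consider $B\subseteq[d]\setminus O$. Let $\tau(B)$ be the least number of sets $[d]\setminus I_A$ with $i\in I_A$ that cover $B$. Then $\tau(\emptyset)=0$ and $\tau([d]\setminus O)=m_i$. Whenever $i\in I_A$, we have
\[
\tau(B\cap I_A)\le\tau(B)\le\tau(B\cap I_A)+1 .
\]
We extend $\tau$ to real vectors in the manner of \citet{lovasz}, setting
\[
\Phi(c)=\int_0^1\tau(\{k\notin O:c_k>t\})\,dt,\qquad
\Phi_A(c)=\int_0^1\tau(\{k\in I_A\setminus O:c_k>t\})\,dt .
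\]
These functions are continuous and independent of $c_O$. They satisfy $0\le\Phi-\Phi_A\le1$ whenever $i\in I_A$.

Let $f(c)_i=c_i+2\eps\Phi(c)$ and $f(c)_k=c_k$ for $k\ne i$. This is a homeomorphism of $\R^d$. Take $J_A=I_A$. An action that reads $i$ estimates $c_i$ by $z_i-2\eps\Phi_A(z)-\eps$. The error is $2\eps(\Phi-\Phi_A)-\eps\in[-\eps,\eps]$, and all other factors are read exactly. Thus we have a minimal $\eps$-AIR.

Let $c'$ have entry $-2m_i\eps$ at $i$, entries $1$ outside $O$, and entries $0$ elsewhere. Then $f(c')_O=f(0)_O$. Every function of $z_O$ therefore has error at least $m_i\eps$ at one of these two states.
\end{proof}

\begin{example}[The factor $2m$]
Take $d=m+1$ and $I_j=[d]\setminus\{j\}$ for $j=1,\dots,m$. Then $O=\{d\}$ and $m_d=m$, so the construction above gives equality in the recovery bound of Theorem~\ref{thm:main}. It also gives equality in the invariance bound: for $c=0$ and $c'=(1,\dots,1,0)$, the only possible shift is $e=-2m\eps$.
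\end{example}

\begin{example}[The factor $n$]
Use the index sets of Example~\ref{ex:run} on the convex set $C=\{|c_1-c_3|<1\}$. Let $f(c)=(c_1,\,c_2+\eps(c_1+c_3),\,c_3)$. The estimates $z_2-2\eps z_1$ and $z_2-2\eps z_3$ of $c_2$ make this an $\eps$-AIR. The set $K=\{c:0\le c_1=c_3\le n/2\}$ is an $(n,r)$-patch for every $r<\frac14$, so Theorem~\ref{thm:main} applies when $\eps<1/(72n)$. The shared neuron is constant on the segment from $0$ to $(n/2,-n\eps,n/2)$, while $c_2$ changes by $n\eps$.
\end{example}

\section{Proof of Theorem~\ref{thm:criteria}}\label{app:criteria}

Throughout this section $C$ is convex. Write $\bar k=\{i:k\preceq i\}$. Every overlap that contains $k$, including each $I_A$ that contains $k$, also contains $\bar k$. The set $\bar k$ is itself the overlap of all actions that read $k$. By Corollary~\ref{cor:exact}, every minAIR of the data therefore arises from a continuous map $f:C\to\R^d$ such that
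\begin{itemize}
\item[(M1)] $f(c)_k$ depends only on $c_{\bar k}$, for every $k$;
\item[(M2)] $f(c)_{I_A}=f(c')_{I_A}$ implies $c_{I_A}=c'_{I_A}$, for every $A$.
\end{itemize}
Conversely, every continuous $f$ with these properties defines a minAIR. Indeed, $f$ and the induced maps $C_{I_A}\to\R^{I_A}$ are continuous injections of open sets into spaces of the same dimension. By invariance of domain, they are homeomorphisms onto open sets.

\begin{lemma}\label{lem:twin}
Suppose that $f$ defines a minAIR and that $f(c)_O=f(c')_O$. Then every maximal member of $D=\{k\in O:c_k\ne c'_k\}$ has a twin.
\end{lemma}

\begin{proof}
Suppose that $i$ is maximal in $D$ and has no twin. Every other $k\in\bar i$ is strictly above $i$, so $c_k=c'_k$ and $\bar k\subseteq\bar i\setminus\{i\}$. By (M1), only the $i$th component of $h_{\bar i}$ can vary along the segment from $c_{\bar i}$ to $c'_{\bar i}$. Since $h_{\bar i}$ is locally injective, this component is a continuous, locally injective function on an interval. It is therefore strictly monotone, contradicting $f(c)_i=f(c')_i$.
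\end{proof}

\begin{proof}[Proof of part 1]
Suppose that the stated condition holds but $h_O$ is not injective. Take $c,c'$ as in Lemma~\ref{lem:twin} with $D\ne\emptyset$. A maximal $i\in D$ has a twin, so $i\in I_A\subseteq O$ for some $A$. Then (M2) gives $c_i=c'_i$, a contradiction.

Conversely, let $i,j\in O$ be twins such that every action reading them also reads an index outside $O$. Take
\[
X=C=\{c\in\R^d:|c_k-c_j|<1\text{ for all }k\notin O\},\qquad y_A(c)=c_{I_A}.
\]
This is a convex minAIR. Define $z=f(c)$ by $(z_i,z_j)=\exp(c_i)(\cos c_j,\sin c_j)$, and $z_k=c_k$ for all other $k$. Property (M1) is clear. The pair $(z_i,z_j)$ determines $c_i$, and it determines $c_j$ modulo $2\pi$. An action reading this pair also reads some $z_k$ with $|z_k-c_j|<1$, which removes the ambiguity. Hence (M2) holds. Let $c'$ have entries $2\pi$ at $j$ and outside $O$, and entries $0$ elsewhere. Then $c'\in C$ and $f(c')_O=f(0)_O$, although $c'_O\ne0$.
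\end{proof}

\begin{proof}[Proof of part 2]
\emph{A failure of injectivity gives a fold.} Take $c,c'$ as in Lemma~\ref{lem:twin} with $D\ne\emptyset$. Let $F$ consist of all indices below a member of $D$. A maximal member of $F$ is a maximal member of $D$ or a twin of one. The first two conditions of Definition~\ref{def:fold} follow.

Suppose that a component $G$ of some $F\cap I_A$ is contained in $O$. Let $c''$ agree with $c'$ on $G$ and with $c$ elsewhere. Since $C$ is a box, $c''\in C$. Consider any $k\in I_A$.
\begin{itemize}
\item If $k\in G$, then $\bar k\subseteq O\cap I_A$. Each member of $\bar k\cap D$ lies in $F\cap I_A$ and is comparable with $k$, so it lies in $G$. Hence $c''_{\bar k}=c'_{\bar k}$, and $f(c'')_k=f(c')_k=f(c)_k$.
\item If $k\notin G$, then $\bar k\cap G=\emptyset$. Otherwise $k$ would lie in $F\cap I_A$ and be comparable with a member of $G$. Hence $c''_{\bar k}=c_{\bar k}$, and again $f(c'')_k=f(c)_k$.
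\end{itemize}
By (M2), $c''_{I_A}=c_{I_A}$, and so $G\cap D=\emptyset$. But each $k\in G$ is below some member of $D$, and that member lies in $G$ by the first item. This contradiction shows that $F$ is a fold.

\emph{A fold gives a failure of injectivity.} After reparameterizing each coordinate, we may assume that $C=(0,1)^d$. The maximal members of a fold $F$ form classes of twins, which we number by $\alpha=1,\dots,s$. Choose two distinct indices $i_\alpha,j_\alpha$ in each class and call them \emph{special}. Put $M_k=\{\alpha:k\preceq i_\alpha\}$. This set is nonempty exactly when $k\in F$, and $M_{i_\alpha}=M_{j_\alpha}=\{\alpha\}$. For each non-special $k$, define a linear form on $\R^{M_k}$ by
\[
\ell_k(w)=
\begin{cases}
\sum_{\alpha\in M_k}3^\alpha w_\alpha,&k\notin O,\\[2pt]
\sum_{\alpha\in M_k}3^\alpha(w_\alpha-w_{\min M_k}),&k\in O,
\end{cases}
\]
where empty sums are zero. With $\omega_\alpha=2c_{j_\alpha}\in(0,2)$, define $z=f(c)$ by
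\[
(z_{i_\alpha},z_{j_\alpha})=\exp(c_{i_\alpha})(\cos2\pi\omega_\alpha,\sin2\pi\omega_\alpha),\qquad
z_k=c_k+\ell_k(\omega)\quad(k\text{ non-special}).
\]
This map satisfies (M1).

To check (M2), suppose that $f(c)_{I_A}=f(c')_{I_A}$. For each $\alpha$ with $i_\alpha\in I_A$, we have $c_{i_\alpha}=c'_{i_\alpha}$ and $w_\alpha:=\omega'_\alpha-\omega_\alpha\in\{-1,0,1\}$. For non-special $k\in I_A$, the number $c_k-c'_k=\ell_k(w)$ is then an integer of absolute value less than one, so it vanishes.

A sum $\sum_\alpha3^\alpha p_\alpha$ with integers $|p_\alpha|\le2$ is zero only if all $p_\alpha$ are zero, because its first nonzero coefficient would have to be divisible by $3$. Consequently, for each $k\in F\cap I_A$, the numbers $w_\alpha$ with $\alpha\in M_k$ have a common value, and this value is zero if $k\notin O$. Comparable indices have the same value, since their sets $M_k$ are nested. Every component of $F\cap I_A$ contains an index outside $O$, so all these values are zero. Hence $c_{I_A}=c'_{I_A}$.

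Finally, let $c_{j_\alpha}=\frac14$ and $c'_{j_\alpha}=\frac34$ for every $\alpha$, and let all other entries of $c$ and $c'$ be $\frac12$. Then every $w_\alpha$ equals $1$. So $f(c)_O=f(c')_O$, although $c_O\ne c'_O$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unstable}}\label{app:unstable}

The construction is inspired by the mountain-climbing problem \citep{whittaker}, in which two climbers on different profiles must stay at equal height. Here the two unshared neurons are the positions of the climbers, and the shared neuron is their height.

\begin{proof}
Let $\gamma(u)=\frac\pi2+\arctan u\in(0,\pi)$, and put
\[
\kappa=\frac1{2\pi(R/\eps+2)},\qquad
\mu=\frac{\pi c_2}\eps,\qquad
\beta=\frac{\gamma(c_1)+\gamma(c_3)}2\in(0,\pi).
\]
On $(0,\pi)$, the function $\nu\mapsto(\beta-\nu)/\sin\nu$ runs from $+\infty$ to $-\infty$. Its derivative is
\[
-\frac{\sin\nu+(\beta-\nu)\cos\nu}{\sin^2\nu}\le-\frac{\sin\beta}{\sin^2\nu}<0,
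\]
where we used the concavity of the sine on $[0,\pi]$. The equation
\begin{equation}\label{eq:climb}
\cos\mu\,\sin\nu=\kappa(\beta-\nu)
\end{equation}
therefore has a unique solution $\nu\in(0,\pi)$. By the implicit function theorem, $\nu$ is real-analytic in $c$. Define $z=f(c)$ by $z_1=\mu+\nu$, $z_3=\mu-\nu$ and
\begin{equation}\label{eq:height}
z_2=\sin z_1+\kappa z_1-\kappa\gamma(c_1)=\sin z_3+\kappa z_3+\kappa\gamma(c_3).
\end{equation}
The two expressions agree because their difference is $2\cos\mu\sin\nu+2\kappa(\nu-\beta)$, which vanishes by \eqref{eq:climb}.

By \eqref{eq:height}, $c_1$ is an analytic function of $(z_1,z_2)$, and $c_3$ is an analytic function of $(z_2,z_3)$. Both $\eps z_1/\pi$ and $\eps z_3/\pi$ are within $\eps$ of $c_2$. Thus $f$ defines an $\eps$-AIR with $J_A=I_A$, which is minimal by Lemma~\ref{lem:load}. Since $c_2=\eps(z_1+z_3)/(2\pi)$, the map $f$ has an analytic left inverse on a neighborhood of its image. It is therefore a diffeomorphism onto an open set.

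For $|c_2|\le R$ we have
\[
|z_2-\sin z_1|\le\kappa(\pi R/\eps+2\pi)=\tfrac12 .
\]
Fix $c_1$ and $c_3$, and let $c_2$ cross a closed subinterval of $[-R,R]$ of length $3\eps$. Then $\mu$ increases by $3\pi$, so the final value of $z_1$ exceeds its initial value by more than $2\pi$. Hence $\sin z_1$ takes both values $\pm1$, and $z_2$ takes every value in $[-\frac12,\frac12]$. In particular, $z_2=0$ occurs for some $c_2\le-R+3\eps$ and for some $c_2\ge R-3\eps$. This gives the error bound.
\end{proof}

\end{document}
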